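# Calmness of Smooth Systems with Non-Subsmooth Target Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Wei showed that a uniform strong basic constraint qualification implies calmness of the system $g(x)+y\in D$, $x\in A$, when $g$ is $C^1$ and both $A$ and $D$ are subsmooth. We call a closed set $D$ admissible if this implication holds at every point of $D$, for all $C^1$ maps $g$ and all subsmooth $A$. In every infinite-dimensional Banach space we construct an admissible set which satisfies Condition (S) everywhere, yet at one point is neither locally connected nor subsmooth. No such set exists in finite dimensions: there, a closed set which satisfies Condition (S) everywhere, or is subanalytic, is admissible only if it is subsmooth. On the real line, every closed set is admissible.

**Keywords:** calmness, strong basic constraint qualification, subsmoothness, Condition (S), normal cone

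**Mathematics Subject Classification (2020)** 90C31 49J52 49J53 46B20

## 1. Introduction

Calmness describes how the solutions of a constraint system react to perturbations. Let $X,Y$ be real Banach spaces, let $g:X\to Y$ be continuously Fréchet differentiable, and let $A\subset X$ and $D\subset Y$ be closed. Put

$$G(y):=\{x\in A: g(x)+y\in D\},\qquad S:=G(0). \tag{1}$$

We refer to $A$ as the constraint set and to $D$ as the target set. Recall that $G$ is calm at $(0,\bar x)$, where $\bar x\in S$, if for some $\kappa>0$ one has $d(x,S)\le\kappa\|y\|$ for all $(y,x)\in\operatorname{gph}(G)$ near $(0,\bar x)$. Equivalently, for some $\kappa>0$,

$$d(x,S)\le \kappa\, d(g(x),D)\quad\text{for all } x\in A \text{ near } \bar x. \tag{2}$$

The dual test considered here is the uniform strong basic constraint qualification (strong BCQ): there exist $\tau,\delta>0$ such that

$$N_c(S,u)\cap B_{X^*}\subset\tau\big(\nabla g(u)^*(N_c(D,g(u))\cap B_{Y^*})+N_c(A,u)\cap B_{X^*}\big)\quad\forall u\in S\cap B(\bar x,\delta). \tag{3}$$

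Proposition 3.3 in (Huang & Wei, 2015) states that (3) implies (2) if $A$ is subsmooth at $\bar x$ and $D$ is subsmooth at $g(\bar x)$. A nonzero nominal parameter can be absorbed into $g$.

Tests of this kind were obtained for convex data in (Zheng & Ng, 2007), and under subsmoothness assumptions in (Zheng & Ng, 2008; Zheng & Ng, 2009; Huang, He & Wei, 2014). Example 4.5 in (Zheng & Ng, 2009) shows that the strong BCQ alone is not enough for general multifunctions. The opposite implication, from calmness to a BCQ, was recently related to Asplund spaces in (Wei, Théra & Yao, 2025). To our knowledge, it has not been investigated for which individual target sets (3) implies (2).

We say that $D$ is *admissible at* $\bar y\in D$ if (3) implies (2) for every Banach space $X$, every $C^1$ map $g:X\to Y$, every closed $A\subset X$ and every $\bar x\in A$ such that $g(\bar x)=\bar y$ and $A$ is subsmooth at $\bar x$. We say that $D$ is *admissible* if this holds at all of its points. The result of Huang and Wei says that subsmooth sets are admissible. How far it can be improved depends on the dimension of $Y$.

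- If $\dim Y=1$, no assumption on the closed set $D$ is needed (Theorem 3.1).
- If $\dim Y=\infty$, there is an admissible set which satisfies Condition (S) everywhere and is not even locally connected (Theorem 3.2).
- If $\dim Y<\infty$, subsmoothness is necessary for admissibility among the sets satisfying Condition (S) everywhere, the subanalytic sets, and the epigraphs of locally Lipschitz functions (Theorem 3.3).

Section 2 fixes notation and collects three lemmas. The theorems and their applications are proved in Section 3, and Section 4 contains conclusions.

## 2. Preliminaries

The closed unit ball of $X$ is $B_X$, and $B(x,r)$ is an open ball. Let $A$ be closed and $a\in A$. A vector $h$ belongs to the Clarke tangent cone $T_c(A,a)$ if, for all $a_n\to a$ in $A$ and $t_n\downarrow0$, there are $h_n\to h$ with $a_n+t_nh_n\in A$. This cone is closed and convex, and its polar is the Clarke normal cone $N_c(A,a)$. By convex duality,

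$$d(h,T_c(A,a))=\max\{\langle a^*,h\rangle: a^*\in N_c(A,a)\cap B_{X^*}\}. \tag{4}$$

A $C^1$ diffeomorphism maps Clarke tangent cones onto Clarke tangent cones by its derivative.

The Fréchet normal cone $\hat N(A,a)\subset N_c(A,a)$ consists of all $a^*$ with $\langle a^*,x-a\rangle\le o(\|x-a\|)$ for $x\in A$. In finite dimensions, $N_c(A,a)$ is the closed convex hull of all limits of Fréchet normals at points of $A$ tending to $a$.

Following (Aussel, Daniilidis & Thibault, 2005), $A$ is *subsmooth* at $a$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle u^*,x-u\rangle\le\varepsilon\|x-u\|\quad\forall x,u\in A\cap B(a,\delta),\ \forall u^*\in N_c(A,u)\cap B_{X^*}. \tag{5}$$

If (5) is required only for $u=a$, then $A$ satisfies *Condition (S)* at $a$. This implies $N_c(A,a)=\hat N(A,a)$, and in finite dimensions it is the same as Clarke regularity. These properties, as well as admissibility, are unchanged by equivalent renorming.

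The first lemma is due to Zheng and Ng (2008).

**Lemma 2.1.** *Let $A$ be a nonempty closed subset of a Banach space, $x\notin A$ and $\beta\in(0,1)$. Then there are $u\in A$ and $u^*\in N_c(A,u)$ with $\|u^*\|=1$ and*
$$\beta\|x-u\|<\min\{d(x,A),\langle u^*,x-u\rangle\}.$$

The second comes from the classical midpoint construction. For related properties, see (Ngai & Penot, 2007; Lewis, Nicolae & Tian, 2024).

**Lemma 2.2.** *Let $A$ be subsmooth at $\bar x$ and let $\varepsilon>0$. There is $\delta>0$ such that any $a,b\in A\cap B(\bar x,\delta)$ are joined by a continuous path $\gamma:[0,1]\to A$ with*
$$\|\gamma(\lambda)-(1-\lambda)a-\lambda b\|\le\varepsilon\|a-b\|\quad\forall\lambda\in[0,1].$$

*Proof.* Put $\eta:=\min\{1,\varepsilon\}/12$, and let (5) hold with constant $\eta$ on $B(\bar x,r)$. Let $a,b\in A\cap B(\bar x,r/3)$ and $m:=(a+b)/2$. If $m\notin A$, apply Lemma 2.1 with $\beta=1/2$. Then $\|m-u\|<\|a-b\|$, so $u\in B(\bar x,r)$ and
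$$\tfrac12\|m-u\|<\tfrac12\langle u^*,a-u\rangle+\tfrac12\langle u^*,b-u\rangle\le\tfrac32\eta\|a-b\|.$$
In either case, $A$ has a point within $3\eta\|a-b\|$ of $m$.

Take $\delta:=r/9$ and insert such approximate midpoints repeatedly. At stage $k$, consecutive points are at most $(3/4)^k\|a-b\|$ apart. The piecewise affine interpolants of stages $k$ and $k+1$ therefore differ by at most $3\eta(3/4)^k\|a-b\|$. These bounds sum to $12\eta\|a-b\|$, so all points stay in $B(\bar x,r/3)$ and the uniform limit is the required path. □

The third lemma combines standard finite-dimensional results.

**Lemma 2.3.** *Let a closed set $D\subset\mathbb R^m$ satisfy Condition (S) at every point. For $u\in D$ and $v\in T_c(D,u)$ there is a $C^1$ arc $\gamma:[0,t_0]\to D$, $t_0>0$, with $\gamma(0)=u$ and $\gamma'(0)=v$.*

*Proof.* By Clarke regularity, $T_c(D,\cdot)$ is lower semicontinuous on $D$ (Rockafellar & Wets, 1998, Corollary 6.29). Michael's theorem (Michael, 1956) gives a continuous selection $F$ of it with $F(u)=v$. By Nagumo's theorem, a continuous tangent vector field on a closed subset of $\mathbb R^m$ has, from each point, a local $C^1$ trajectory in that set (Aubin & Cellina, 1984, Chapter 4). □

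## 3. Main Results

By a *piece* of $D$ we mean a closed subset $P\subset D$ which is relatively open in $D$. We write $S_P:=A\cap g^{-1}(P)$. Our first lemma applies the argument of (Zheng & Ng, 2009) and of Proposition 3.2 in (Huang & Wei, 2015) to each piece separately. The radius $r$ does not depend on the piece.

**Lemma 3.1.** *Let $A$ be subsmooth at $\bar x\in S$, let (3) hold, and let $L\ge1$ be a Lipschitz constant of $g$ near $\bar x$. The following holds for all sufficiently small $r>0$.*

*Let $P$ be a piece of $D$ such that $S_P$ meets $B(\bar x,r)$. Let $x\in(A\cap B(\bar x,r))\setminus S_P$ and $\beta\in[\frac12,1)$. Then there are $u\in S_P$ and $y^*\in N_c(D,g(u))\cap B_{Y^*}$ with*

$$\beta\|x-u\|<d(x,S_P)\quad\text{and}\quad\|x-u\|\le4\tau\langle y^*,g(x)-g(u)\rangle. \tag{6}$$

*In particular, $\|x-u\|<4r$. If moreover*

$$\langle y^*,p-g(u)\rangle\le\frac{\|p-g(u)\|}{16\tau L}\quad\text{for all }p\in P\text{ with }\|p-g(x)\|\le\|g(u)-g(x)\|, \tag{7}$$

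*then $d(x,S_P)\le8\tau\,d(g(x),P)$.*

*Proof.* Take $r$ so small that, on $B(\bar x,5r)$, inclusion (3) holds, $g$ is $L$-Lipschitz, the oscillation of $\nabla g$ is at most $1/(8\tau)$, and (5) holds for $A$ with $\varepsilon=1/(8\tau)$.

Apply Lemma 2.1 to $S_P$ and $x$. Since $d(x,S_P)<2r$, the resulting point $u$ satisfies $\|x-u\|<4r$. The set $S_P$ is relatively open in $S$, so $u^*\in N_c(S,u)$. By (3), $u^*=\tau(\nabla g(u)^*y^*+a^*)$ with $y^*\in N_c(D,g(u))\cap B_{Y^*}$ and $a^*\in N_c(A,u)\cap B_{X^*}$. Hence
$$\tfrac12\|x-u\|\le\langle u^*,x-u\rangle\le\tau\langle y^*,g(x)-g(u)\rangle+\tfrac14\|x-u\|,$$
which gives (6).

For $p$ as in (7) one has $\|p-g(u)\|\le2L\|x-u\|$. Then (6) and (7) yield
$$\|x-u\|\le4\tau\|g(x)-p\|+\tfrac12\|x-u\|.$$
The infimum of $\|g(x)-p\|$ over these $p$ is $d(g(x),P)$, and the last assertion follows. □

Thus the main obstacle to calmness is a piece which $g(A)$ approaches but does not meet. The next two theorems exclude such pieces by an intermediate value argument.

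**Theorem 3.1.** *Every closed subset $D$ of $\mathbb R$ is admissible.*

*Proof.* Let $A$ be subsmooth at $\bar x$ and let (3) hold. We may assume $g(\bar x)=0\in D$. Suppose that (2) fails. Then there are $x_k\in A\setminus S$ with

$$x_k\to\bar x\quad\text{and}\quad d(g(x_k),D)/d(x_k,S)\to0. \tag{8}$$

Put $t_k:=g(x_k)\notin D$. After passing to a subsequence and possibly changing signs, we have $t_k>0$. Let $d_k$ be a point of $D$ nearest to $t_k$, so that $0\le d_k\le2t_k$. Let $P_k$ be the one of the two pieces $D\cap(-\infty,t_k)$ and $D\cap(t_k,\infty)$ which contains $d_k$.

Put $\varepsilon:=\min\{1/2,1/(24\tau L)\}$. Choose $r$ in Lemma 3.1 so small that Lemma 2.2 holds with this $\varepsilon$ on $B(\bar x,5r)$ and $g$ is $L$-Lipschitz on $B(\bar x,10r)$.

Fix $j$ with $\|x_j-\bar x\|<r/2$. By Lemma 2.2, $\bar x$ and $x_j$ are joined by a path in $A\cap B(\bar x,r)$. So $g$ takes every value in $[0,t_j]$ on this set. Since $d_k\to0$, the set $S_{P_k}$ meets $B(\bar x,r)$ for all large $k$.

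For such $k$, Lemma 3.1 with $\beta=1-\varepsilon$ gives $u_k\in S_{P_k}$ for which $R_k:=\|x_k-u_k\|$ satisfies
$$(1-\varepsilon)R_k<d(x_k,S_{P_k}),\qquad R_k\le4\tau|t_k-g(u_k)|.$$
The number $d_k$ lies between $t_k$ and $g(u_k)$. Hence the path of Lemma 2.2 from $x_k$ to $u_k$ contains a point $w=\gamma(\lambda)$ with $g(w)=d_k$. As $w\in S_{P_k}$, we have
$$(1-\varepsilon)R_k<\|w-x_k\|\le(\lambda+\varepsilon)R_k.$$
Thus $\lambda>1-2\varepsilon$ and $\|w-u_k\|\le3\varepsilon R_k$. It follows that
$$R_k\le4\tau|t_k-d_k|+12\tau L\varepsilon R_k\le4\tau|t_k-d_k|+\tfrac12R_k.$$
Therefore $d(x_k,S)\le8\tau\,d(g(x_k),D)$, contrary to (8). □

**Remark 3.1.** Let $f\in Y^*$ have norm one, let $C\subset\mathbb R$ be closed, and put $D:=f^{-1}(C)$. Then $d(y,D)=d(f(y),C)$ and $N_c(D,y)=N_c(C,f(y))f$. So (2) and (3) for $(g,D)$ coincide with (2) and (3) for $(f\circ g,C)$, and $D$ is admissible. If $C$ is the Cantor set, $D$ fails Condition (S) at each of its points.

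One might expect admissibility to force subsmoothness once such irregular sets are excluded by Condition (S). Our main example shows that this is false in every infinite-dimensional space.

**Theorem 3.2.** *Every infinite-dimensional Banach space $Y$ contains a closed set $D\ni0$ with the following properties.*

*(i) $D$ satisfies Condition (S) at every point and is subsmooth at every point other than $0$.*

*(ii) The origin is not isolated in $D$, and its connected component in $D$ is $\{0\}$. In particular, $D$ is neither locally connected nor subsmooth at $0$.*

*(iii) $D$ is admissible.*

*Proof.* The set will be a union of disjoint pieces $P_n$ inside a cusp. Near its lower end, $P_n$ forms a wall between $P_{n+1}$ and all pieces of higher index.

*Step 1. The construction.* After renorming, $Y=\mathbb R\times Z$ with $\|(s,z)\|=|s|+\|z\|$. We call $s$ the height. By (Day, 1962), there are $e_n\in Z$ and $e_n^*\in Z^*$, $n\ge1$, with $\|e_n\|=\|e_n^*\|=1$ and $\langle e_n^*,e_m\rangle=\delta_{nm}$.

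Fix a nondecreasing $C^\infty$ function $\theta$ which equals $0$ on $(-\infty,3/2]$ and $49/50$ on $[2,\infty)$. Put $t_n:=2^{-n}$, $\theta_n(s):=\theta(s/t_n)$, and
$$Q_n:=\{q\in Z:\|q\|\le2,\ \langle e_{n+1}^*,q\rangle=\tfrac12\},\qquad K_n(s):=\theta_n(s)e_n+(1-\theta_n(s))Q_n.$$
Then $K_n(s)\subset2B_Z$, and

$$K_n(s)=Q_n\ \text{ for } t_n\le s\le\tfrac32t_n,\qquad K_n(s)\subset e_n+\tfrac3{50}B_Z\ \text{ for } s\ge2t_n. \tag{9}$$

Define
$$P_n:=\{(s,s^2z):s\ge t_n,\ z\in K_n(s)\},\qquad D:=\{0\}\cup\bigcup_{n\ge1}P_n.$$
The map
$$\Phi_n(s,q):=\big(s,\ s^2[\theta_n(s)e_n+(1-\theta_n(s))q]\big)$$
is a $C^\infty$ diffeomorphism of $(0,\infty)\times Z$. It maps the closed convex set $[t_n,\infty)\times Q_n$ onto $P_n$, so $P_n$ is closed. Since $s\theta_n'(s)\le2\max\theta'$, the constant $c:=4+6\max\theta'$ satisfies

$$\|\partial_s\Phi_n(s,q)-(1,0)\|\le cs\quad\forall s>0,\ q\in Q_n,\ n\ge1. \tag{10}$$

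*Step 2. The sets $P_n$ are pieces, and (ii) holds.* Let $n<m$, $s\ge t_n$ and $z\in K_n(s)$. Write $\vartheta:=\theta_n(s)$. Then
$$\langle e_{n+1}^*,z\rangle=\tfrac12(1-\vartheta),\qquad\langle e_n^*,z\rangle\ge3\vartheta-2.$$
Hence $\|z-e_{n+1}\|\ge1/2$. For $m>n+1$ we get $\|z-e_m\|\ge\max\{(1-\vartheta)/2,3\vartheta-2\}\ge1/8$. By (9), the distance between $K_n(s)$ and $K_m(s)$ is at least $1/8-3/50>1/16$.

Now let $p=\Phi_n(s,q)\in P_n$, and let $p'\in P_m$ have height $s'\ge s$, where $m\ne n$. The point $\Phi_n(s',q)$ is at least $s'^2/16$ away from $p'$. By (10), it is within $(1+cs')\|p-p'\|$ of $p$. Therefore
$$\|p-p'\|\ge\frac{s'^2}{16(2+cs')}.$$
Also, $D\subset\{(s,z):s\ge0,\ \|z\|\le2s^2\}$. Consequently $D$ is closed and the $P_n$ are pairwise disjoint pieces. Since

$$t_n\le d(0,P_n)\le2t_n, \tag{11}$$

the origin is not isolated, and its component is $\{0\}$. By Lemma 2.2, $D$ is not subsmooth at $0$.

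*Step 3. Proof of (i).* Let $p=\Phi_n(s,q)$ and $p'=\Phi_n(s',q')$ belong to $P_n$. By convexity of $[t_n,\infty)\times Q_n$,
$$v:=\nabla\Phi_n(s,q)(s'-s,q'-q)\in T_c(D,p).$$
As $p,p'$ tend to a fixed point of $P_n$, one has $\|p'-p-v\|=o(\|p'-p\|)$. So $D$ is subsmooth at every point of $P_n$.

We also need an estimate which is uniform in $n$. Since $\Phi_n$ is affine in $q$,
$$p'-p-v=\int_s^{s'}\big(\partial_s\Phi_n(\xi,q')-\partial_s\Phi_n(s,q)\big)\,d\xi.$$
Together with (10), this gives

$$\langle y^*,p'-p\rangle\le2c\max\{\|p\|,\|p'\|\}\,\|p'-p\|\quad\forall p,p'\in P_n,\ \forall y^*\in N_c(D,p)\cap B_{Y^*}. \tag{12}$$

Next, $(1,0)\in T_c(D,0)$. Indeed, from a point $\Phi_n(s,q)$ one can move to $\Phi_n(s+t,q)$ and use (10). From the origin one can move to any point of $D$ of height $t$. Consequently

$$\langle y^*,p\rangle\le2\|p\|^2\quad\forall p\in D,\ \forall y^*\in N_c(D,0)\cap B_{Y^*}, \tag{13}$$

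which gives Condition (S) at $0$.

*Step 4. An error bound for the pieces that are met.* By (i) and Proposition 3.3 in (Huang & Wei, 2015), it remains to prove admissibility at $0$. Let $g(\bar x)=0$, let $A$ be subsmooth at $\bar x$, and let (3) hold. Fix $r$ as in Lemma 3.1 with $160c\tau L^2r\le1$. Put $\kappa:=8\tau$ and $S_n:=S_{P_n}$.

Call $n$ *active* if $S_n$ meets $B(\bar x,r)$. The points $p$ and $g(u)$ in (7) have norm at most $5Lr$, so (12) implies (7) for $P=P_n$. Thus

$$d(x,S_n)\le\kappa\,d(g(x),P_n)\quad\text{for all active } n\text{ and all } x\in A\cap B(\bar x,r). \tag{14}$$

Suppose first that $g$ vanishes on $S$ near $\bar x$. Apply Lemma 3.1 with $P=D$ and $\beta=1/2$ to a point $x\in A\setminus S$ close to $\bar x$. Then $\|u-\bar x\|\le3\|x-\bar x\|$, so $g(u)=0$. The points $p$ in (7) satisfy $\|p\|\le2\|g(x)\|$, and hence (7) follows from (13). This proves (2).

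In the remaining case, points of $S$ with $g\ne0$ accumulate at $\bar x$. By (11), infinitely many indices are active. We shall prove that all large indices are active.

*Step 5. The image $g(A)$ follows the axis of the cusp.* For active $m$, (11) and (14) provide $v_m\in S_m$ with $\|v_m-\bar x\|\le3\kappa t_m$. Let $s_m\ge t_m$ be the height of $g(v_m)$, and put $h_m:=(v_m-\bar x)/s_m$. Then $\|h_m\|\le3\kappa$ and $\nabla g(\bar x)h_m\to(1,0)$ as $m\to\infty$ through active indices. By (4) and (5), $d(h_m,T_c(A,\bar x))\to0$.

Put $\eta:=1/(40\kappa L+20)$. We may thus fix $h\in T_c(A,\bar x)$ with $\|\nabla g(\bar x)h-(1,0)\|<\eta$. For all small $s>0$, there is then $x_s\in A$ with

$$\|x_s-\bar x\|\le(\|h\|+1)s,\qquad\|g(x_s)-(s,0)\|\le2\eta s. \tag{15}$$

*Step 6. There is $n_0$ such that, if $n\ge n_0$ and both $n+1$ and some $m\ge n+2$ are active, then $n$ is active.* All estimates below hold for large $n$, uniformly in $m$.

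Take $s:=\frac54t_n$. By (15), $d(g(x_s),P_m)\le2\eta s+2s^2\le3\eta s$. By (14), there is $a\in S_m$ with $\|a-x_s\|\le4\kappa\eta s$. Write $g(a)=(\sigma,\sigma^2z_a)$. Then
$$|\sigma-s|\le(4\kappa L+2)\eta s=s/10,\qquad\text{so}\qquad\tfrac98t_n\le\sigma\le\tfrac{11}8t_n.$$
Since $d(g(a),P_{n+1})\le4\sigma^2$, a second use of (14) gives $b\in S_{n+1}$ with $\|b-a\|\le5\kappa\sigma^2$. Write $g(b)=(\sigma',\sigma'^2z_b)$, where $\sigma'=\sigma+O(\sigma^2)\ge t_n$. By (9),

$$\|z_a-e_m\|\le\tfrac3{50},\qquad\|z_b-e_{n+1}\|\le\tfrac3{50}. \tag{16}$$

The points $a$ and $b$ tend to $\bar x$ as $n\to\infty$. By Lemma 2.2 and the continuity of $\nabla g$, they are joined by a path $\gamma$ in $A\cap B(\bar x,r)$ such that, uniformly in $\lambda\in[0,1]$,
$$g(\gamma(\lambda))=(1-\lambda)g(a)+\lambda g(b)+o(\sigma^2).$$
Write $g(\gamma(\lambda))=(s(\lambda),s(\lambda)^2z(\lambda))$. Then
$$s(\lambda)=\sigma+O(\sigma^2)\in[t_n,\tfrac32t_n],\qquad z(\lambda)=(1-\lambda)z_a+\lambda z_b+o(1)\in2B_Z.$$
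By (16), the continuous function $\lambda\mapsto\langle e_{n+1}^*,z(\lambda)\rangle$ is at most $3/50$ at $0$ and at least $47/50$ at $1$. It therefore equals $1/2$ at some $\lambda$. For this $\lambda$ we have $z(\lambda)\in Q_n=K_n(s(\lambda))$ by (9). Hence $\gamma(\lambda)\in S_n$, and $n$ is active.

*Step 7. Proof of (iii).* Given $n\ge n_0$, choose active indices $m>m_1>n$. Step 6 shows successively that $m_1-1,m_1-2,\dots,n$ are active. By (11), for $x$ near $\bar x$ one has
$$d(g(x),D)=\inf_{n\ge n_0}d(g(x),P_n).$$
Taking the infimum over $n\ge n_0$ in (14), we obtain (2). □

**Remark 3.2.** In this example, $(1,0)\in T_c(D,0)$ is not the velocity of any arc in $D$, so the conclusion of Lemma 2.3 fails. This parallels the failure of Peano's theorem in every infinite-dimensional Banach space (Godunov, 1975).

We next show that Theorem 3.2 has no finite-dimensional counterpart. Let $D$ be a closed subset of Euclidean space $\mathbb R^m$. Denote by $\rho(u,w)\in[0,\infty]$ the infimum of the lengths of piecewise $C^1$ paths in $D$ from $u$ to $w$. We use two elementary facts.

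(a) If $\rho(u,w)<\lambda$, there is a $C^1$ path $\gamma:[0,1]\to D$ from $u$ to $w$ with $\gamma'(0)=\gamma'(1)=0$ and $\|\gamma'\|\le2\lambda$. To obtain it, reparametrize each $C^1$ part by $\int(\|\gamma'\|+\varepsilon)$ with small $\varepsilon>0$. Then compose each part with a rescaled copy of $3t^2-2t^3$, and rescale the total time to $1$.

(b) For $\bar y\in D$, the metric space $\{u\in D:\rho(\bar y,u)<\infty\}$ is complete for $\rho$. Indeed, let $\rho(u_k,u_{k+1})<4^{-k}$, and run the paths from (a) on consecutive intervals of length $2^{-k}$. Their speeds tend to $0$, so they form a $C^1$ path ending at $u:=\lim u_k\in D$. This path shows that $\rho(u_k,u)\to0$.

**Lemma 3.2.** *Let $D\subset\mathbb R^m$ be admissible at $\bar y$. For each $\varepsilon>0$ there is $\delta>0$ such that*

$$\langle u^*,x-u\rangle\le\varepsilon\|u^*\|\,\|x-u\| \tag{17}$$

*whenever $x\in D\cap B(\bar y,\delta)$, $u\in D$, $\rho(\bar y,u)<\delta$ and $u^*\in\hat N(D,u)$.*

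*Proof.* Suppose not. Then there are $\varepsilon\in(0,1)$, points $x_k\ne u_k$ in $D$, and unit vectors $u_k^*\in\hat N(D,u_k)$ such that $x_k\to\bar y$, $\rho(\bar y,u_k)\to0$ and
$$\langle u_k^*,v_k\rangle>\varepsilon,\qquad\text{where } v_k:=(x_k-u_k)/\|x_k-u_k\|.$$
Passing to a subsequence, we may assume that, for some vector $\bar v$,
$$\rho(\bar y,u_k)<4^{-k},\qquad\|v_k-\bar v\|\le4^{-k},\qquad\|x_k-u_k\|\le2^{-k^2}.$$
As $u_k^*$ is a Fréchet normal, $u_k+tv_k\notin D$ for small $t>0$. Let $r_k\le\|x_k-u_k\|$ be the least $t>0$ with $u_k+tv_k\in D$. Choose $\ell_k\in(0,r_k)$ with $r_k-\ell_k\le\ell_k/k$.

Let $I_k:=[2^{-k},2^{1-k}]$, with middle third $J_k$ and midpoint $s_k$. We define three functions on $\mathbb R$.

- The path $\gamma$ goes in $D$ from $\bar y$ to $u_k$ on the first third of $I_k$, rests at $u_k$ on $J_k$, and returns on the last third. Elsewhere it equals $\bar y$. By (a), its speed on $I_k$ can be kept below $6\cdot2^{-k}$, and $\gamma$ is $C^1$.
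- The function $v$ equals $v_k$ on $J_k$ and equals $\bar v$ outside the interiors of the $I_k$. Interpolating by rescaled copies of one smooth cutoff makes it $C^1$.
- The function $\ell$ is, on $J_k$, a rescaled copy of one nonnegative $C^\infty$ bump supported in the interior of $J_k$, with maximum $\ell(s_k)=\ell_k$. Elsewhere it is zero. Since $\ell_k\le2^{-k^2}$, it is $C^\infty$.

Take $X:=\mathbb R^2$, $\bar x:=0$ and

$$g(s,t):=\gamma(s)+tv(s),\qquad A:=\{(s,t):0\le t\le\ell(s)\}. \tag{18}$$

By the choice of $\ell_k$, the solution set is $S=\mathbb R\times\{0\}$.

We check that $A$ is subsmooth at $0$. Let $a=(s,\lambda\ell(s))$ and $a'=(s',\lambda'\ell(s'))$, with $\lambda,\lambda'\in[0,1]$. Then
$$w:=\big(s'-s,\ \lambda\ell'(s)(s'-s)+(\lambda'-\lambda)\ell(s)\big)\in T_c(A,a).$$
If $\ell(s)>0$, this holds because $(s,\lambda)\mapsto(s,\lambda\ell(s))$ is a local diffeomorphism. If $\ell(s)=0$, then $\ell'(s)=0$, and moving along the curves $\lambda=\text{const}$ shows that $\pm(1,0)\in T_c(A,a)$. Moreover,
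$$\|a'-a-w\|=|\lambda'(\ell(s')-\ell(s))-\lambda\ell'(s)(s'-s)|=o(\|a'-a\|)\quad\text{as } a,a'\to0.$$
This gives (5).

Next we check (3) at $u=(s,0)$, where $N_c(S,u)=\{0\}\times\mathbb R$. Always $(0,-1)\in N_c(A,u)$. If $\ell(s)=0$, then also $(0,1)\in\hat N(A,u)$. If $\ell(s)>0$, then $s$ is interior to some $J_k$, and
$$g(u)=u_k,\qquad\nabla g(u)^*u_k^*=(0,\langle u_k^*,v_k\rangle).$$
So (3) holds with $\tau=1/\varepsilon$.

Finally, the points $a_k:=(s_k,\ell_k)\in A$ tend to $0$. They satisfy $d(a_k,S)=\ell_k$ and $d(g(a_k),D)\le\ell_k/k$. Thus (2) fails, contrary to admissibility. □

**Theorem 3.3.** *Let $D\subset\mathbb R^m$ be closed, and assume one of the following.*

*(i) $D$ satisfies Condition (S) at every point.*

*(ii) For every $\bar y\in D$, one has $\rho(\bar y,u)\to0$ as $u\to\bar y$ in $D$.*

*Then $D$ is admissible if and only if it is subsmooth at every point. Assumption (ii) holds for closed subanalytic sets and for epigraphs of locally Lipschitz functions on $\mathbb R^{m-1}$.*

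*Proof.* The sufficiency part is Proposition 3.3 in (Huang & Wei, 2015).

The necessity part. Let $D$ be admissible, and first assume (ii). Then (17) holds for all $x,u\in D$ near $\bar y$ and all $u^*\in\hat N(D,u)$. This is the super-regularity of (Lewis, Luke & Malick, 2009); see (Daniilidis, Luke & Tam, 2018) for its relation to subsmoothness.

Letting $u\to\bar y$ in (17) shows that every limit of Fréchet normals belongs to $\hat N(D,\bar y)$. This cone is closed and convex, so $N_c(D,\bar y)=\hat N(D,\bar y)$. The equality holds at every point of $D$. Hence (17) holds for Clarke normals, which is (5).

Now assume (i). It suffices to derive (ii). Fix $\bar y$, take $\delta$ from Lemma 3.2 for $\varepsilon=1/4$, and let $x\in D\cap B(\bar y,\delta/4)$. By (b) and the variational principle of (Ekeland, 1974), there is $u\in D$ such that

$$\|x-u\|+\tfrac14\rho(\bar y,u)\le\|x-\bar y\|,\qquad\|x-w\|+\tfrac14\rho(u,w)\ge\|x-u\|\quad\forall w\in D. \tag{19}$$

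In particular, $\rho(\bar y,u)<\delta$. Suppose that $u\ne x$, and put $e:=(x-u)/\|x-u\|$. Decompose $e=v+\nu$ orthogonally, with $v\in T_c(D,u)$ and $\nu\in N_c(D,u)=\hat N(D,u)$. By (17),
$$\|\nu\|^2=\langle\nu,e\rangle\le\|\nu\|/4.$$
Insert $w=\gamma(t)$ in (19), where $\gamma$ is the arc of Lemma 2.3 with initial velocity $v$. Letting $t\downarrow0$ gives
$$\|v\|^2=\langle e,v\rangle\le\|v\|/4.$$
These two bounds contradict $\|v\|^2+\|\nu\|^2=1$. Therefore $u=x$ and $\rho(\bar y,x)\le4\|x-\bar y\|$, which proves (ii).

It remains to verify (ii) for the two classes named. By Theorem 6.10 in (Bierstone & Milman, 1988), any two points $u,w$ of a compact connected subanalytic set are joined in it by a semianalytic curve of length at most $C\|u-w\|^\alpha$, for some constants $C,\alpha>0$. Such curves admit piecewise $C^1$ parametrizations. Apply this to the finitely many components of the intersection of $D$ with a closed ball. In the epigraph of a locally Lipschitz function, nearby points $u,w$ are joined by two vertical segments and one horizontal segment, of total length $O(\|u-w\|)$. □

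**Remark 3.3.** The proof uses only the systems (18). So, under (i) or (ii), any failure of subsmoothness is detected by a system in two variables whose constraint set is given by two $C^\infty$ inequalities.

Non-subsmooth sets satisfying (i) exist already in $\mathbb R^2$; compare (Spingarn, 1981). Let $w:(0,\infty)\to[0,1]$ be continuous, equal to $1$ outside the intervals $(2^{-k},2^{-k}+4^{-k})$, $k\ge1$, and equal to $0$ on their middle thirds. Put $\varphi(s):=\int_0^{|s|}w$. This function is $1$-Lipschitz, is $C^1$ away from $0$, and satisfies $\varphi(s)=|s|+O(s^2)$. Hence its epigraph satisfies (i). The graph points over the endpoints of these intervals violate (5) at the origin for every $\varepsilon<1/6$. By Theorem 3.3, this epigraph is not admissible.

We finish with two applications. The first follows at once from Theorems 3.2 and 3.3.

**Corollary 3.1.** *A Banach space $Y$ is finite-dimensional if and only if every admissible closed subset of $Y$ which satisfies Condition (S) at all points is subsmooth at all points.*

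The second describes all admissible products of scalar constraints. It shows that Theorem 3.1 does not survive the addition of a second constraint. We call $C\subset\mathbb R$ locally convex if each of its points has a neighborhood which meets $C$ in an interval.

**Corollary 3.2.** *Let $C_1,\dots,C_m$ be nonempty closed subsets of $\mathbb R$. Then $D:=C_1\times\dots\times C_m$ is admissible if and only if all the $C_i$ are locally convex or at most one of them differs from $\mathbb R$.*

*Proof.* The sufficiency part. In the first case $D$ is subsmooth, and in the second Remark 3.1 applies.

The necessity part. If both conditions fail, we may assume that $C_1$ is not locally convex at some $c_1\in C_1$ and that $C_2\ne\mathbb R$. Gaps of $C_1$ with both endpoints in $C_1$ then accumulate at $c_1$. So $c_1$ is not isolated and $T_c(C_1,c_1)=\{0\}$. After a reflection if necessary, there are $c_2\in C_2$ and $\delta>0$ with $C_2\cap(c_2,c_2+\delta)=\emptyset$. Choose $c_i\in C_i$ for $i\ge3$, and take
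$$X=A=\mathbb R,\qquad g(s):=(c_1+s,\ c_2+s^2,\ c_3,\dots,c_m).$$
Near $0$, the solution set is $\{0\}$. Since $\pm(1,0,\dots,0)\in N_c(D,g(0))$, condition (3) holds. However, there are nonzero $s_k\to0$ with $c_1+s_k\in C_1$. For large $k$ they satisfy $d(s_k,S)=|s_k|$ and $d(g(s_k),D)\le s_k^2$, so (2) fails. □

## 4. Conclusions

We have examined how far the assumption on the target set in the calmness criterion of Huang and Wei for smooth systems can be weakened. For scalar systems it can be removed. In finite dimensions it cannot be weakened at all among Clarke regular sets, subanalytic sets or epigraphs of locally Lipschitz functions. In every infinite-dimensional space, the criterion remains valid for a target set which satisfies Condition (S) everywhere and is not locally connected at one point. These results concern the smooth systems (1), rather than general multifunctions. A description of all admissible closed sets in dimension at least two remains open.
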